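# One Wrong Sign in Quadratic Problems with Separable Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Zazo's thesis proves strong duality for quadratic problems with non-overlapping constraints when a change of signs turns the homogenized objective into a Z-matrix. We determine what remains of this result when a single off-diagonal coefficient has the wrong sign. We consider problems with $p$ variables over products of spheres or balls, and measure approximation factors from the optimal value of the problem with corrected signs.

With one wrong sign, the worst-case factor of the dual bound is exactly $1/(n\sin^2(\pi/2n))\approx 4n/\pi^2$, where $n=p+1$. With any number of wrong signs it is at most $8n$.

For one wrong sign we also find the approximation threshold. A randomized polynomial-time algorithm achieves the factor $O(p/\log p)$. Already on products of circles, the factor $p^{1-\beta}$ is NP-hard for every fixed $\beta\in(0,1)$, and the gap exponential time hypothesis excludes $o(p/\log p)$. With one wrong sign and blocks of size at most three, the exact problem is complete for the existential theory of the reals.

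## 1 Introduction

Nonconvex quadratic problems (QPs) with many constraints rarely have strong duality, and sign conditions provide one of the few general exceptions. Exactness of the semidefinite relaxation under nonpositive off-diagonal entries was established in [23, 11], and extended to conditions on the cycles of the sparsity graph in [20]. Theorem 3 in [22] treats separable constraints, including equalities. After the constraints are diagonalized, it asks that a change of signs make the homogenized objective a Z-matrix. Later references study forest structures [4] and combine sign conditions with other exact classes [12, 13].

These results give sufficient conditions, and they do not quantify the loss when a condition almost holds. General guarantees such as [16] bound the error by a fraction of the range of the objective, so they do not improve as the offending entries become small.

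The Boolean case suggests that a small violation should be harmless. The usual hardness proof, from max-cut, needs many wrong signs, whereas a Boolean problem with one wrong sign is a minimum cut problem [18]. Even for arbitrary signs, the Boolean version of the quantity studied below can be approximated within $O(\sqrt{\log p})$ [2].

Our contribution is to show that both facts fail once the blocks have size two, and to find the extent of the failure. One wrong sign, placed in the linear term of a convex objective, makes the problem on circles strongly NP-hard. This is an analogue for signs of the theorem on one negative eigenvalue in [17]. The best factor achievable in randomized polynomial time then has order $p/\log p$, under the gap exponential time hypothesis. The Lagrangian dual comes within a logarithm of that factor for every sign pattern. To the best of our knowledge, even NP-hardness was not known for this class.

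Section 2 formulates the problem and Section 3 bounds the duality gap. Section 4 proves the lower bounds, and Section 5 gives the matching algorithm. The longer proofs are in Appendix A.

## 2 Problem formulation

Partition the variables $x_1,\dots,x_p$ into blocks $x_{[1]},\dots,x_{[N]}$. Let $n=p+1$ and $x=(x_0,x_1,\dots,x_p)$. We consider

$$
f^*=\min_x\ f(x)=x^TAx\qquad\text{s.t.}\quad x_0^2=1,\quad \|x_{[i]}\|^2\trianglelefteq 1\quad(i=1,\dots,N),
\tag{1}
$$

where $A$ is symmetric and $\trianglelefteq\in\{=,\le\}$. Since $f(-x)=f(x)$, we may fix $x_0=1$, and then row $0$ of $A$ holds the linear and constant terms. These are the problems QPE and QPI of [22] with sphere and ball constraints.

**Definition 1.** A *wrong sign* is a pair $i<j$ with $A_{ij}>0$, and a *Z-matrix* has none. Problem (1) is a *one-row problem* if, for some diagonal $D$ with entries $\pm1$, all wrong signs of $DAD$ contain a common index $q$.

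One-row problems include those with a single wrong sign, and those with a Z-matrix Hessian and any linear term. For each $q$, finding $D$ is a two-coloring problem, so we assume $D=I$. We write $s_{ij}=-1$ for a wrong sign and $s_{ij}=1$ otherwise. The operations $|x|$, $x\circ y$ and $x/y$ act on each coordinate.

### 2.1 Dual formulation

The semidefinite relaxation of (1) is

$$
d^*=\min_{X\succeq0}\ \operatorname{tr}[AX]\qquad\text{s.t.}\quad X_{00}=1,\quad\operatorname{tr}[X_{[i][i]}]\trianglelefteq1 .
\tag{2}
$$

It is strictly feasible, so $d^*$ is also the value of the Lagrangian dual. We use the following case of Theorem 3 in [22], see also [23]. If $A$ is a Z-matrix, then $d^*=f^*$, and $x_j=\sqrt{X_{jj}}$ is optimal whenever $X$ is. For rational data, such problems can be solved to accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.

### 2.2 The comparison problem

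Let $A^Z$ have the diagonal of $A$ and off-diagonal entries $-|A_{ij}|$. Let $z^*$ be the value of (1) with $A^Z$ in place of $A$. Then $z^*$ is efficiently computable, and $f^*-z^*\ge0$ is the cost caused by the wrong signs. This cost vanishes under the hypothesis of [22], and it is unaffected by adding a constant to $f$.

**Definition 2.** An algorithm *achieves the factor* $\rho\ge1$ if, given a rational instance and $\varepsilon>0$, it returns a feasible $\hat x$ with

$$
\mathbb E f(\hat x)-z^*\le\rho\,(f^*-z^*)+\varepsilon .
$$

Polynomial time refers to the input length and $\log(1/\varepsilon)$.

*Remark.* If $f$ is a sum of terms $(\alpha x_i+\alpha' x_j)^2$, then $x^TA^Zx$ is at least the sum of the terms $(|\alpha x_i|-|\alpha' x_j|)^2$. Hence $z^*\ge0$, and the factor $\rho$ implies the ordinary guarantee $\mathbb Ef(\hat x)\le\rho f^*+\varepsilon$.

## 3 Analysis of the duality gap

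The plan is to keep the magnitudes of a solution of (2) and to round only its directions. This leaves a problem on a signed graph, which we treat first for one row and then in general.

Given weights $w_{ij}\ge0$ and scalars or vectors $v_0,\dots,v_p$, define

$$
\mathcal E(v)=\sum_{i<j}w_{ij}\|v_i-s_{ij}v_j\|^2 .
\tag{3}
$$

A sign vector $\sigma\in\{\pm1\}^n$ *violates* the pair $\{i,j\}$ if $\sigma_i\ne s_{ij}\sigma_j$. Thus $\mathcal E(\sigma)$ is four times the violated weight.

### 3.1 Wrong signs in one row

The *split network* has $p$ inner vertices, namely the indices other than $q$, and two terminals $q^+,q^-$. Pairs of inner vertices keep their weights. The pair $\{q,j\}$ becomes an edge from $j$ to $q^+$ if $s_{qj}=1$, and to $q^-$ otherwise. With $v_{q^\pm}=\pm v_q$, expression (3) is the sum of $w_{ab}\|v_a-v_b\|^2$ over the edges. A sign vector with $\sigma_q=1$ is a cut between the terminals, and it violates exactly the cut edges.

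**Lemma 1.** *Suppose that all wrong signs contain $q$. For any unit vectors $v_j$ there is a sign vector with $\mathcal E(\sigma)\le\kappa_n\mathcal E(v)$, where*

$$
\kappa_n=\frac1{n\sin^2(\pi/2n)} .
$$

*Proof.* Give every pair of vertices $a,b$ the length $\|v_a-v_b\|^2$. A simple path from $q^+$ to $q^-$ has at most $n$ steps. After repeating vectors if necessary, its length is $\sum_{l=0}^{n-1}\|y_l-y_{l+1}\|^2$ for unit vectors with $y_n=-y_0$. This antiperiodic form has eigenvalues $4\sin^2((2j+1)\pi/2n)$, so the length is at least $\mu=4n\sin^2(\pi/2n)$.

Cut at a distance from $q^+$ drawn uniformly in $[0,\mu)$. Each edge is cut with probability at most its length divided by $\mu$. The mean of $\mathcal E(\sigma)$ is therefore at most $4\mathcal E(v)/\mu$. $\square$

### 3.2 Arbitrary signs

The next lemma combines region growing [8] with the sweep used in [21]. Working with squared lengths removes the usual logarithmic loss.

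**Lemma 2.** *For any signs $s_{ij}$ and any unit vectors $v_j$, there is a sign vector with $\mathcal E(\sigma)\le8n\,\mathcal E(v)$.*

*Proof.* See Appendix A. $\square$

**Theorem 1.** *Every problem (1) satisfies $z^*\le d^*\le f^*$ and*

$$
f^*-z^*\le8n\,(d^*-z^*).
$$

*For one-row problems, $8n$ can be replaced by $\kappa_n$. For every $p\ge2$, a problem with one wrong sign has $f^*-z^*=\kappa_n(d^*-z^*)>0$.*

*Proof.* Write a solution of (2) as $X_{ij}=r_ir_j\langle v_i,v_j\rangle$, with $r\ge0$ and unit vectors $v_j$. Every point $\sigma\circ r$ is feasible in (1). Put $w_{ij}=|A_{ij}|r_ir_j$ and $Z=r^TA^Zr\ge z^*$. Expanding (3) gives

$$
d^*=Z+\mathcal E(v),\qquad f(\sigma\circ r)=Z+\mathcal E(\sigma).
$$

The inequalities follow from Lemmas 1 and 2, since $\kappa_n\ge1$.

For equality we use the signed version of the odd cycle in [5]:

$$
f(x)=\sum_{j=0}^{p-1}(x_j-x_{j+1})^2+(x_p+x_0)^2,\qquad x_j^2=1 .
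$$

Here $z^*=0$ and $f^*=4$. The vectors $v_j=(\cos(j\pi/n),\sin(j\pi/n))$ give $d^*\le4/\kappa_n$, and the bound just proved gives the reverse inequality. $\square$

Since $\kappa_n\ge4n/\pi^2$, arbitrarily many wrong signs are worse than one by at most the constant factor $2\pi^2$.

## 4 Lower bounds with one wrong sign

The cycle above defeats the dual bound, but a minimum cut solves it. We now construct problems that defeat other methods as well.

*Remark.* We describe the constructions on spheres. For balls, add $C\sum_i(1-\|x_{[i]}\|^2)$ to the objective, with $C\ge\|A\|$. With $x_0=1$ the objective becomes concave, so its minimum is attained on the spheres and $f^*$ is unchanged. The wrong signs are unchanged too. If $A^Z\succeq0$ before the modification, then $z^*\ge0$ after it.

### 4.1 The construction

Take a 3-CNF formula with $m$ clauses and an integer $L\ge1$. Fix $x_0=1$ and introduce the following unit circles:

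1. One circle $(t,t')$.
2. One circle $(a_\xi,a_{\neg\xi})$ for each Boolean variable $\xi$ that occurs.
3. For each clause $K$, circles $(y_l,y_l')$ for $l=1,\dots,6L$. We omit the index $K$.

Thus $p\le20Lm$. Divide the indices $l$ into three consecutive segments of length $2L$, one for each literal of $K$. Let $\lambda(l)$ be the literal of index $l$, and let $j_l\in\{0,\dots,L\}$ be the distance from $l$ to the nearest multiple of $2L$. With $y_0=1$ and $y_{6L+1}=t$, define

$$
f_K=\sum_{l=0}^{6L}(y_l-y_{l+1})^2+\sum_{l=1}^{6L}\big((L^2+j_l^2)\,y_l'-2Lj_l\,a_{\lambda(l)}\big)^2,
$$

$$
f=m(1+t)^2+\sum_Kf_K .
\tag{4}
$$

The objective is convex and has polynomially bounded integer coefficients. Its only wrong sign is the linear term $2mt$. By the remark in Section 2.2, $A^Z\succeq0$ and $z^*\ge0$.

The wrong sign pulls $t$ to $-1$, so the sequence $y_l$ of every clause must change sign. A true literal lets it do so gradually, at a cost of order $1/L$. Otherwise the cost is at least a constant.

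**Lemma 3.** *If the formula is satisfiable, then $f^*\le24m/L$. If every assignment violates at least $\delta m$ clauses, then $f^*\ge\delta m/12$.*

*Proof.* Given any assignment, set $(t,t')=(-1,0)$, and let $a_\lambda$ be $1$ for true literals and $0$ for false ones. Put $\tau_l=j_l/L$ and $\theta_l=2\tau_l/(1+\tau_l^2)\in[0,1]$. The choice $y_l'=\theta_la_{\lambda(l)}$ cancels the second sum in $f_K$. It gives $|y_l|=1$ on a false segment and $|y_l|=(1-\tau_l^2)/(1+\tau_l^2)$ on a true one.

Take $y_l\ge0$ up to the midpoint of the first true segment, where $y_l=0$, and $y_l\le0$ afterwards. The function $(1-\tau^2)/(1+\tau^2)$ is 2-Lipschitz, so a satisfied clause has $f_K\le6L(2/L)^2=24/L$. In a violated clause take $y_1=\dots=y_{6L}=1$. In both cases

$$
f_K\le24/L+4\cdot\mathbf 1[K\text{ is violated}].
\tag{5}
$$

Conversely, take a feasible point. If $t\ge0$, then $f\ge m$. Otherwise, declare $\xi$ true when $a_\xi^2\ge1/2$, so that every false literal has $a_\lambda^2\le1/2$. In a violated clause, the sequence from $y_0=1$ to $y_{6L+1}<0$ has a step from a nonnegative to a negative value. One end of this step has an index $l\in\{1,\dots,6L\}$, and the squared step is at least $y_l^2$. Since $(y_l,y_l')$ is a unit vector,

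$$
f_K\ge y_l^2+(y_l'-\theta_la_{\lambda(l)})^2\ge(1-|\theta_la_{\lambda(l)}|)^2\ge(1-1/\sqrt2)^2>1/12 .
$$

Summing over the violated clauses completes the proof. $\square$

### 4.2 Hardness of approximation

Two of our bounds use the following standard hypothesis.

**Assumption 1** (Gap exponential time hypothesis [6, 15]). *There are $\delta,\eta>0$ for which no randomized algorithm with running time $O(2^{\eta m})$ distinguishes, with probability $2/3$, satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates at least $\delta m$ clauses.*

**Theorem 2.** *Consider problems (1) with one wrong sign and all blocks of size two, either on circles or on discs. Fix $\beta\in(0,1)$.*

*a) Minimization is strongly NP-hard. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm achieves the factor $p^{1-\beta}$.*

*b) Under Assumption 1, no randomized polynomial-time algorithm achieves a factor $o(p/\log p)$.*

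*c) Under Assumption 1, no randomized algorithm achieves the factor $p^{1-\beta}$ in time $2^{o(p^\beta)}$ times a polynomial.*

*Proof.* Run an algorithm with factor $\rho$ on (4), with $\varepsilon=1/L$. For a satisfiable formula, $\mathbb Ef(\hat x)\le25\rho m/L$. Hence $f(\hat x)\le75\rho m/L$ with probability at least $2/3$, and always if the algorithm is deterministic. The algorithm therefore distinguishes the two cases of Lemma 3 whenever

$$
\rho<\delta L/900 .
\tag{6}
$$

For a), take $\delta=1/m$. Lemma 3 with $L=289m$ gives strong NP-hardness. A polynomially bounded $L$ with $L^\beta>18000m^2$ gives $p^{1-\beta}\le20mL^{1-\beta}<L/(900m)$, which is (6).

For b), take $\delta,\eta$ from Assumption 1, and let $p^a$ bound the time to build the instance and run the algorithm. Choose $L=\lceil2^{\eta m/(2a)}\rceil$. Then $p^a=O(2^{\eta m})$ and $p/\log_2p\le40aL/\eta$. Thus $\rho=o(L)$, and (6) holds for large $m$.

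For c), choose the least $L$ with $p^\beta\ge20000m/\delta$. Then $p^\beta=O(m)$, so the time is $2^{o(m)}$. Moreover $p^{1-\beta}\le20Lm/p^\beta\le\delta L/1000$, and (6) holds. $\square$

*Remark.* Hardness persists if the error is measured against the range of $f$. By the PCP theorem [3], distinguishing the two cases of Lemma 3 is NP-hard for some constant $\delta>0$. For $L=\lceil576/\delta\rceil$, their optimal values differ by at least $\delta m/24$, while $0\le f\le O(m)$ on the circles. So an error below some fixed fraction of the range is NP-hard to guarantee.

### 4.3 Moment relaxations

The moment relaxation of order $r$ [14] minimizes $\Lambda(f)$ over linear functionals $\Lambda$ on polynomials of degree at most $2r$. These must satisfy $\Lambda(1)=1$, be nonnegative on squares, and vanish on multiples of the equality constraints. Let $d_r$ be its value. The next bound needs no complexity assumption.

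**Proposition 1.** *There is a constant $c>0$ with the following property. For every $r\ge1$ there are problems on circles, with one wrong sign and arbitrarily large $p$, for which every $\rho\ge1$ with $f^*-z^*\le\rho(d_r-z^*)$ satisfies $\rho\ge cp/r$.*

*Proof.* See Appendix A. $\square$

### 4.4 Exact complexity

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the solvability of polynomial equations and inequalities over the reals. It contains the decision version of every polynomial optimization problem with rational data. We first allow an arbitrary linear term, and then collect its wrong signs into one.

**Lemma 4.** *Deciding whether $f^*\le0$ is $\exists\mathbb R$-hard for problems on spheres with blocks of size at most three and all wrong signs in row $0$.*

*Proof.* See Appendix A. $\square$

**Theorem 3.** *Deciding whether $f^*\le0$ is $\exists\mathbb R$-complete for problems (1) with one wrong sign and blocks of size at most three, either on spheres or on balls.*

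*Proof.* Membership is immediate. Take a problem from Lemma 4 with $x_0=1$. Let $J=\{j\ge1: A_{0j}>0\}$ and $B=\sum_{j\in J}A_{0j}$. Add a circle $(t,t')$ and set

$$
\tilde f=f+2(1+t)\Big(B+1-\sum_{j\in J}A_{0j}x_j\Big).
$$

The added term is nonnegative on the feasible set and vanishes at $t=-1$, so the minimum is unchanged. It cancels the positive linear terms of $f$ and gives each $tx_j$, $j\in J$, a negative coefficient. The only wrong sign left is the linear term in $t$. $\square$

## 5 Algorithm

We now match parts b) and c) of Theorem 2 for all one-row problems. The idea is to guess the signs of $k$ random coordinates and to extend them by a harmonic function. For each resulting sign vector, the magnitudes come from a problem with a Z-matrix.

Replacing the zero off-diagonal entries in row and column $q$ by $-\varepsilon$ changes $f$ and $x^TA^Zx$ by at most $2p\varepsilon$ on the feasible set. We may therefore assume that all these entries are nonzero. Strong duality for the comparison problem then expresses $f$ as a network energy.

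**Lemma 5.** *In polynomial time one can find $\gamma\in[z^*-\varepsilon,z^*]$ and a vector $g>0$ such that, with weights $w_{ij}=|A_{ij}|g_ig_j$,*

$$
f(x)-\gamma=\mathcal E(x/g)+P(x)
\tag{7}
$$

*for all feasible $x$. Here $P$ is an affine function of $x_0^2,\dots,x_p^2$ that is nonnegative on the feasible set.*

*Proof.* See Appendix A. $\square$

For a sign vector $\sigma$, define

$$
\mathcal E_\sigma(u)=\sum_{\{i,j\}\text{ not violated}}w_{ij}(u_i-u_j)^2+\sum_{\{i,j\}\text{ violated}}2w_{ij}(u_i^2+u_j^2).
$$

This form has a Z-matrix and satisfies

$$
\mathcal E(\sigma\circ|u|)\le\mathcal E_\sigma(|u|)\le\mathcal E_\sigma(u).
\tag{8}
$$

A function $\varphi$ on the split network is *harmonic* at $i$ if $\sum_jw_{ij}(\varphi_i-\varphi_j)=0$. Every inner vertex is adjacent to a terminal, so the harmonic extensions below exist and are unique.

---

**Algorithm 1** Approximation of one-row problems

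1. Compute the representation (7).
2. Let $S$ consist of $q^+$, $q^-$ and a uniformly random set of $k$ inner vertices.
3. For each of the $2^k$ partitions $S=S^+\cup S^-$ with $q^\pm\in S^\pm$:
   - Compute $\varphi$, equal to $1$ on $S^+$, equal to $0$ on $S^-$ and harmonic elsewhere.
   - List the at most $n$ sign vectors defined by $\sigma_q=1$ and, at inner vertices, $\sigma_j=1\iff\varphi_j>\tau$, where $\tau\in(0,1)$.
4. For each listed $\sigma$, minimize $\mathcal E_\sigma(x/g)+P(x)$ over the feasible set to accuracy $\varepsilon$, and record $\sigma\circ|x|$.
5. Return the recorded point with the smallest value of $f$.

---

Let $\Sigma(S)$ be the list built in step 3. The following lemma is the main step.

**Lemma 6.** *For every $u\in\mathbb R^n$ and $0\le k\le p$,*

$$
\mathbb E_S\min_{\sigma\in\Sigma(S)}\mathcal E_\sigma(|u|)\le\frac{24n}{k+1}\,\mathcal E(u).
$$

*Proof.* See Appendix A. $\square$

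**Theorem 4.** *For one-row problems with blocks of any size and $0\le k\le p$, Algorithm 1 achieves the factor $24n/(k+1)$ in time $2^k$ times a polynomial. In particular, the factor $O(p/\log p)$ is achievable in polynomial time. For fixed $\beta\in(0,1)$ and large $p$, the factor $p^{1-\beta}$ is achievable in time $2^{O(p^\beta)}$ times a polynomial.*

*Proof.* Step 4 solves at most $2^kn$ problems with Z-matrices. Let $x^*$ solve (1), and put $u=x^*/g$ and $\rho=24n/(k+1)$. The point $|x^*|$ is feasible in each of these problems. By (7) and (8),

$$
f(\hat x)-\gamma\le\min_{\sigma\in\Sigma(S)}\mathcal E_\sigma(|u|)+P(x^*)+\varepsilon .
$$

Lemma 6 and $P(x^*)\ge0$ give $\mathbb Ef(\hat x)-\gamma\le\rho(f^*-\gamma)+\varepsilon$. Replacing $\gamma$ by $z^*$ and undoing the perturbation of row $q$ adds $O(n^2\varepsilon)$, which we absorb by rescaling $\varepsilon$. Finally, take $k=\lceil\log_2p\rceil$ or $k=\lceil48p^\beta\rceil$. $\square$

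## 6 Conclusions

Unless $\mathrm P=\mathrm{NP}$, the efficient solvability obtained from Theorem 3 in [22] does not survive a single wrong sign, even for blocks of size two. The theorem still yields the best possible approximation. Used as a subroutine, it gives the factor $O(p/\log p)$ for one-row problems, and under Assumption 1 no polynomial-time method improves this order.

We leave three questions open. The first is whether $\kappa_n$ remains valid for all sign patterns. The second is whether Theorem 4 extends beyond one row. The third is whether Theorem 3 holds for blocks of size two.

## Appendix A Proofs

***Proof of Lemma 2.*** Put $T=\mathcal E(v)$. Consider index sets $B\subseteq U$ and signs on $B$. Let $T_B$ be the part of $T$ due to pairs in $U$ with at least one end in $B$. Let $C_B$ be twice the violated weight inside $B$, plus the total weight between $B$ and $U\setminus B$. We claim that every nonempty $U$ contains a nonempty signed $B$ with

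$$
C_B\le2nT_B+2T|B| .
\tag{9}
$$

Given the claim, remove such sets successively until no index remains. Restore them in reverse order, and negate all signs of $B$ if more than half of the weight between $B$ and $U\setminus B$ is violated. The final violated weight is at most $\sum_BC_B/2\le2nT$, which proves the lemma.

To prove the claim, choose $a\in U$ and put $h_j=\langle v_j,v_a\rangle$. Number $U$ as $1,\dots,\nu$ so that $1=|h_1|\ge\dots\ge|h_\nu|$, and set $h_{\nu+1}=0$. The gaps $\Delta_l=|h_l|-|h_{l+1}|$ sum to one. Let $\sigma_j$ be the sign of $h_j$, with either choice at zero. Write $B_l=\{1,\dots,l\}$ and $C_l=C_{B_l}$.

Consider a pair $i<j$.

- If it is not violated, it is counted once in $C_l$ for $i\le l<j$, and $\sum_{i\le l<j}\Delta_l^2\le(|h_i|-|h_j|)^2$.
- If it is violated, it is counted $\mathbf 1[l\ge i]+\mathbf 1[l\ge j]$ times, and $\sum_{l\ge i}\Delta_l^2+\sum_{l\ge j}\Delta_l^2\le(|h_i|+|h_j|)^2$.

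In both cases the bound equals $(h_i-s_{ij}h_j)^2\le\|v_i-s_{ij}v_j\|^2$. Hence

$$
V_l:=\sum_{l'\le l}C_{l'}\Delta_{l'}^2\le T_{B_l}\le T .
$$

If $T=0$, some $C_l$ vanishes and (9) holds. Let $T>0$ and suppose that (9) fails for every $B_l$. Put $W_l=2nV_l+2Tl$ and $W_0=0$. Then $C_l>W_l$, so

$$
W_l-W_{l-1}=2nC_l\Delta_l^2+2T\ge2nW_l\Delta_l^2+2T\ge4\Delta_l\sqrt{nTW_l}.
$$

Since $W_{l-1}<W_l$, this gives $\sqrt{W_l}-\sqrt{W_{l-1}}>2\Delta_l\sqrt{nT}$. Summing yields $W_\nu>4nT$. But $V_\nu\le T$ and $\nu\le n$ give $W_\nu\le4nT$, a contradiction. $\square$

***Proof of Proposition 1.*** We use the following consequence of [10, 19]. There are $\delta,C>0$ such that, for every $d\ge3$, some 3-CNF formula with $m\le Cd$ clauses has two properties:

1. Every assignment violates at least $\delta m$ clauses.
2. There is a linear functional $\tilde{\mathbb E}$ on functions of degree at most $2d$ on the Boolean cube with $\tilde{\mathbb E}1=1$, with $\tilde{\mathbb E}h^2\ge0$ for $\deg h\le d$, and with $\tilde{\mathbb E}\,\mathbf 1[K\text{ is violated}]=0$ for every clause $K$.

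Take $d=3r$ and any $L$, and build (4). The proof of Lemma 3 maps each assignment $\xi$ to a feasible point $x(\xi)$. Each coordinate depends on at most three Boolean variables, so it has degree at most three. Therefore $\Lambda(h)=\tilde{\mathbb E}\,h(x(\xi))$ is feasible at order $r$.

The slack in (5) is a nonnegative function of three Boolean variables, and hence the square of such a function. Applying $\tilde{\mathbb E}$ gives $d_r\le24m/L$, while $f^*\ge\delta m/12$ by Lemma 3. Since $z^*\ge0$, the assumed inequality implies $f^*\le\rho d_r$. Thus $\rho\ge\delta L/288$, and $L\ge p/(60Cr)$. $\square$

***Proof of Lemma 4.*** By [1], it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $a=1$, $a+b=c$ and $ab=1$ has a solution with all variables in $[1/2,2]$.

Call an equation *spherical* if it reads $\ell_1^2+\ell_2^2+\ell_3^2=R^2$, where $R>0$ is rational and each $\ell_i$ is a rational affine function of at most one variable. We rewrite the system with spherical equations. All new variables range over $[-4,4]$.

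Let $X,Y,Z$ be affine functions of at most one variable each, with values in $[-1,1]$. With new variables $u_1,u_2,u_3$, consider

$$
\begin{aligned}
(X+1)^2+(Y+1)^2+u_1^2&=9,& (Z-1)^2+u_1^2+u_3^2&=16,\\
(X-1)^2+(Y-1)^2+u_2^2&=9,& (Z+1)^2+u_2^2+u_3^2&=16 .
\end{aligned}
$$

The left pair gives $u_2^2-u_1^2=4(X+Y)$, and the right pair gives $u_2^2-u_1^2=-4Z$. Hence $X+Y+Z=0$. Conversely, if this sum vanishes, there is a solution with $u_1^2,u_2^2\in[1,9]$ and $u_3^2\in[3,15]$. After division by four, this expresses $a=1$, $a+b=c$ and the two linear equations below.

Replace $ab=1$ by

$$
a+b-e_1=0,\qquad a-b-e_2=0,\qquad e_1^2+e_3^2=(5/2)^2,\qquad e_2^2+e_3^2=(3/2)^2 .
$$

These imply $4ab=4$. They are solvable whenever $ab=1$, since $|a-b|\le3/2$.

Now represent each variable as an affine function of the first coordinate of its own unit circle, mapping $[-1,1]$ onto its range. In a spherical equation, each $\ell_i/R$ then has the form $\pm(\alpha_i\zeta_i+\alpha_i')$, where $\alpha_i\ge0$ and $\zeta_i$ is one of these coordinates. For each equation, introduce a unit vector $y\in\mathbb R^3$ and add $\sum_{i=1}^3(y_i-\alpha_i\zeta_i-\alpha_i')^2$ to the objective. All wrong signs are in the linear term. The minimum is nonnegative, and it is zero exactly when the system is solvable. $\square$

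***Proof of Lemma 5.*** The comparison problem has zero duality gap. Solving its dual approximately, we obtain rational multipliers $\lambda_i$, nonnegative for inequality constraints, and $\gamma\in[z^*-\varepsilon,z^*]$ such that

$$
x^TMx:=x^TA^Zx+\sum_i\lambda_i(\|x_{[i]}\|^2-x_0^2)-\gamma x_0^2
$$

is positive definite. Strict definiteness can be arranged because raising every $\lambda_i$ by $\varepsilon'$ and lowering $\gamma$ by $(N+1)\varepsilon'$ adds $\varepsilon'I$ to $M$.

A positive definite Z-matrix has an entrywise nonnegative inverse, so $g=M^{-1}\mathbf 1>0$. The equation $Mg=\mathbf 1$ gives $M_{jj}g_j^2=\sum_{i\ne j}w_{ij}+g_j$. Comparing coefficients, and using $x_0^2=1$, yields (7) with

$$
P(x)=\sum_{j=0}^p\frac{x_j^2}{g_j}+\sum_i\lambda_i(1-\|x_{[i]}\|^2).
$$

This function is nonnegative on the feasible set. $\square$

***Proof of Lemma 6.*** We use standard facts on Schur complements of Laplacians, see [7]. For a vertex set $W$ containing both terminals, eliminating the other vertices gives a network on $W$ with weights $w^W_{ab}\ge0$. Its energy is the least energy of an extension to the whole network, so

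$$
\sum_{\{a,b\}\subseteq W}w^W_{ab}(u_a-u_b)^2\le\mathcal E(u).
\tag{10}
$$

If $\psi$ is harmonic outside $W$ and $a\in W$, then

$$
\sum_jw_{aj}(\psi_a-\psi_j)=\sum_{b\in W}w^W_{ab}(\psi_a-\psi_b).
\tag{11}
$$

For $i\in W$, define the local energy $e_i(W)=\sum_{a\in W}w^W_{ia}(u_i-u_a)^2$.

Replacing $u$ by $-u$ if necessary, assume $u_q\ge0$. Given $S$, select a partition with $u\ge0$ on $S^+$ and $u\le0$ on $S^-$, and let $\varphi$ be its harmonic function.

*Step 1: the current through one vertex.* Fix $i\notin S$. Put $W=S\cup\{i\}$ and $C^\pm=\sum_{a\in S^\pm}w^W_{ia}$. Since $\varphi$ is harmonic at $i$, equation (11) gives $\varphi_i=C^+/(C^++C^-)$.

Let $\psi$ equal $1$ at $i$, vanish on $S$ and be harmonic elsewhere. Then $0\le\psi\le1$, and (11) gives $\sum_jw_{ij}(1-\psi_j)=C^++C^-$. This sum is positive because $i$ is adjacent to a terminal. The function $\varphi-\varphi_i\psi$ is nonnegative on $W$ and harmonic outside $W$, so it is nonnegative everywhere. Consequently

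$$
\sum_jw_{ij}(\varphi_i-\varphi_j)_+\le\varphi_i\sum_jw_{ij}(1-\psi_j)=C^+ .
$$

The same argument for $1-\varphi$ gives $\sum_jw_{ij}(\varphi_j-\varphi_i)_+\le C^-$. These two sums of positive parts are equal, by harmonicity at $i$. Moreover, $(u_i-u_a)^2\ge u_i^2$ holds for all $a\in S^-$ if $u_i\ge0$, and for all $a\in S^+$ otherwise. Hence

$$
u_i^2\sum_jw_{ij}|\varphi_i-\varphi_j|\le2u_i^2\min(C^+,C^-)\le2e_i(S\cup\{i\}).
\tag{12}
$$

*Step 2: the threshold.* Draw $\tau$ uniformly in $(0,1)$. An edge $\{a,b\}$ is cut with probability $|\varphi_a-\varphi_b|$. Per unit weight, its contribution to $\mathcal E_\sigma(|u|)$ is bounded as follows.

- If it is not cut, the contribution is $(|u_a|-|u_b|)^2\le(u_a-u_b)^2$.
- If it is cut and $a,b\in S$, then $u_au_b\le0$, and $2(u_a^2+u_b^2)\le2(u_a-u_b)^2$.
- If it is cut and $a\notin S$, then $2(u_a^2+u_b^2)\le6u_a^2+4(u_a-u_b)^2$.

Averaging over $\tau$ and applying (12), we obtain

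$$
\min_{\sigma\in\Sigma(S)}\mathcal E_\sigma(|u|)\le4\mathcal E(u)+12\sum_{i\notin S}e_i(S\cup\{i\}).
\tag{13}
$$

*Step 3: the sample.* For $k=p$ the last sum is empty. Otherwise we count the pairs $(S,i)$ in two ways, as in the sampling lemma of [9]. Let $W$ consist of the terminals and a uniformly random set of $k+1$ inner vertices. Then

$$
\mathbb E_S\sum_{i\notin S}e_i(S\cup\{i\})=\frac{p-k}{k+1}\,\mathbb E_W\sum_{i\in W\text{ inner}}e_i(W)\le\frac{2(p-k)}{k+1}\,\mathcal E(u),
$$

because the local energies count each term of (10) at most twice. Substituting in (13) gives the factor $4+24(p-k)/(k+1)\le24n/(k+1)$. $\square$
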